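# Maintenance Scheduling for Modular Systems under Variable Usage: Algorithms and Nearly Tight Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maintenance of cycle-limited components with a nondecreasing submodular cost, when cycles are consumed at arbitrary rates that are revealed over time. Levi, Magnanti, Muckstadt, Segev, and Zarybnisky obtained a long run guarantee of $1/\ln 2$ for constant rates. We show that the price of variable usage is governed by rank. If the matrix of usage rates has rank at most $d$, the best long run competitive ratio, in the worst case over all systems, lies between $\lfloor d/2\rfloor$ and $d/\ln 2$. We also determine how far longer component lives can substitute for a forecast. Suppose that usage is within a factor $\rho$ of a rank-$d$ matrix, and that the online planner's cycle limits are $\lambda$ times those of the clairvoyant benchmark. For every fixed $\lambda\ge1$, the best ratio is then $(\rho d)^{1/\lceil\lambda\rceil}$, up to factors polylogarithmic in $\rho d$. Our algorithms are deterministic and need no prior information about usage. Our lower bounds hold for randomized policies, even on dependency trees.

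**Keywords:** online algorithms; maintenance scheduling; submodular costs; variable usage; resource augmentation

## 1. INTRODUCTION

### 1.1. Maintenance under Variable Usage

Levi et al. [13] consider systems, such as aircraft engines, in which each component must be maintained before it exceeds a given number of cycles. Teardown work is shared among components, so the cost of a maintenance action is submodular. They prove that a shifted power-of-two policy is always within a factor $1/\ln 2$ of the optimal long run cost.

As these authors point out, different components count different events: a starter counts startups, while a brake counts landings. They assume that the rates of these events vary very little, so that every limit can be converted into calendar time. Their analysis relies on this assumption, since it sorts the components by frequency once and for all. When the mix of missions changes, no such order exists, and the planner does not know which component will come due next. This article asks what can be guaranteed without the assumption.

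### 1.2. Usage Structure

We record usage in a matrix with one row per component and one column per mission. Constant rates give a matrix of rank one. The rank is at most $d$ if there are $d$ types of missions, or if all wear is a linear function of $d$ counters such as hours, starts, and landings. Thus $d$ can be small even when there are thousands of components. Since measured usage is noisy, we also let each entry deviate from a rank-$d$ matrix by a factor of up to $\rho$. The product $r=\rho d$ turns out to be the relevant parameter.

### 1.3. Practical Significance

Two planning questions arise. The first is operational. It is convenient to merge several counters into one weighted total, such as equivalent operating hours, and to schedule all work against that total. How should the weights be chosen, and can more elaborate policies do much better?

The second concerns design, where Levi et al. propose weighing an investment in longer cycle limits against future maintenance costs. How much extra life compensates for not knowing how the system will be used?

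### 1.4. Our Results

We compare an online policy with the best schedule in hindsight, allowing an additive term that is independent of the horizon. The formal statements are Theorems 2.2 and 2.3.

- **A single time scale.** In Section 4, we show that for every nondecreasing submodular cost, usage can be merged into one linear index at a loss of at most $r$. An index that is almost as good can be found online.
- **Indexed power-of-two algorithm.** In Section 5, we run the policy of [13] on this index and obtain a ratio arbitrarily close to $r/\ln 2$. Constant rates correspond to $r=1$. We prove that no policy guarantees a ratio below $\lfloor d/2\rfloor$. Hence, for usage of rank $d$, one index is optimal in the worst case up to a constant factor.
- **Cascade algorithm.** In Section 6, the online planner's limits are $\lambda=k+\varepsilon$ times those of the benchmark, with $k\ge1$ an integer and $0\le\varepsilon<1$. A hierarchy of inspections attains the ratio $\min\{r^{1/k},(r/\varepsilon)^{1/(k+1)}\}$, up to a factor $O(k^2\log 2r)$.
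- **Lower bound.** In Section 7, we match this expression for all $d$, $\rho$, and $\lambda$, up to a factor polynomial in $k$ and $\log 2r$.

The value of extra life therefore follows a staircase. Any fixed margin lowers the exponent of $r$ from $1$ to $1/2$. The exponent stays there until lives are more than doubled, and then drops to $1/3$, and so on.

## 2. THE ONLINE MODULAR MAINTENANCE SCHEDULING PROBLEM

A *system* consists of components $\mathcal C=\{1,\dots,n\}$ and a nondecreasing submodular function $K:2^{\mathcal C}\to\mathbb R_+$ with $K(\emptyset)=0$, given by a value oracle. We assume $K(\{i\})>0$ for all $i$, since any other component can be maintained for free. We write $K(S\mid A)=K(S\cup A)-K(A)$. This quantity is nondecreasing and subadditive in $S$, and nonincreasing in $A$. In the *dependency-tree* model, components are the leaves of a rooted tree with nonnegative node costs, and $K(S)$ is the total cost of the nodes on the paths from the root to $S$.

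Mission $t=1,\dots,T$ occupies the time interval $[t-1,t)$. It consumes, at a constant rate, a fraction $u_{t,i}\ge0$ of the cycle limit of component $i$. Missions that consume nothing can be ignored, so we assume $u_t\ne0$. Let $U_i(I)$ be the usage of component $i$ during a time interval $I$.

A *schedule* is a finite list of instantaneous actions. An action maintains a set $S$ at cost $K(S)$. The schedule is *$\lambda$-feasible* if $U_i(I)\le\lambda$ for every component $i$ and every open interval $I\subseteq[0,T]$ in which $i$ is not maintained. The minimum cost of a 1-feasible schedule is denoted by OPT. Actions may occur at any time; Section 6.3 treats the case where missions cannot be interrupted.

An *online policy* learns $u_t$ at time $t-1$ and then fixes its actions in $[t-1,t)$. It is *$\alpha$-competitive* on a class of usage sequences if, on each of them, its expected cost is at most $\alpha\cdot\mathrm{OPT}+\beta$. The constant $\beta$ may depend on the system but not on the sequence.

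DEFINITION 2.1 (Usage type): A usage sequence has *type* $(d,\rho)$, where $d\ge1$ is an integer and $\rho\ge1$, if there are nonnegative vectors $v_1,\dots,v_T$ that span a space of dimension at most $d$ and satisfy $v_t/\rho\le u_t\le v_t$ for all $t$.

Every sequence has type $(n,1)$. Let $\mathrm{CR}(d,\rho,\lambda)$ be the infimum of the values $\alpha$ for which every system has a randomized online policy that, on sequences of type $(d,\rho)$, is always $\lambda$-feasible and is $\alpha$-competitive.

THEOREM 2.2: We have $\mathrm{CR}(d,\rho,1)\le\rho d/\ln 2$ and $\mathrm{CR}(d,1,1)\ge\lfloor d/2\rfloor$.

For $\lambda=k+\varepsilon$, with $k\ge1$ an integer and $0\le\varepsilon<1$, define

$$\Phi(r,\lambda)=\min\left\{r^{1/k},\ (r/\varepsilon)^{1/(k+1)}\right\},$$

where the second term is infinite if $\varepsilon=0$. Throughout, $\log$ has base 2.

THEOREM 2.3: Let $r=\rho d$. With absolute implied constants,

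$$\Omega\left(\frac{\Phi(r,\lambda)}{(k\log 2r)^5}\right)\le \mathrm{CR}(d,\rho,\lambda)\le O\left(k^2\,\Phi(r,\lambda)\log 2r\right).$$

In particular, a ratio polylogarithmic in $r$ is attainable exactly when $\lambda=\Omega(\log r/\log\log r)$. For sufficiency, apply the upper bound with $\lambda$ capped at $\log 2r$.

In both theorems, the upper bounds come from deterministic policies that know neither $d$ nor $\rho$. The lower bounds use dependency trees, and hold even if the distribution generating the missions is known.

## 3. LITERATURE REVIEW

### 3.1. Maintenance with Known Usage

Van Dijkhuizen and van Harten [18] studied frequency-constrained jobs with shared setups, and Levi et al. [13] introduced the submodular model. We borrow their residual costs and their rounding lemma, which belongs to the power-of-two tradition of Roundy [15]. Schulz and Telha [16] related the problem to integer factorization, and Bosman et al. [3] considered routing costs. Time-varying data that are known in advance appear in opportunistic replacement [1] and in submodular joint replenishment [2, 4].

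### 3.2. Alternative Time Scales

Reliability theory has long combined several usage measures into one time scale [5, 10], with the aim of predicting failures. Our index is chosen instead to coordinate components that share costs. Inequality (2) below is a form of a known bound on total sensitivity, a notion due to Langberg and Schulman [11]. The use of cutting planes to limit the number of revisions of an online hypothesis follows Maass and Turán [14].

### 3.3. Relation to Online Inventory Models

The closest online model is nonclairvoyant joint replenishment, where the urgency of a request is revealed only as time passes. Le et al. [12] proved an $\Omega(\sqrt n)$ lower bound for $n$ item types. Touitou [17] and Ezra et al. [7] obtained the ratio $O(\sqrt{n\log n})$ for subadditive costs. These guarantees grow with $n$ regardless of the structure of usage, whereas ours depend only on $r$ and $\lambda$. As in [12], our lower bounds hide a few urgent items among many others under a shared setup.

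Giving the online planner longer limits is a form of resource augmentation [9]. We are not aware of earlier bounds in terms of rank, or of an earlier tradeoff between component life and foresight.

## 4. PRELIMINARIES

### 4.1. Bounding the Competitive Ratio

#### 4.1.1. Lower Bound

Let $P=\{y\in\mathbb R^n_+:\sum_{i\in S}y_i\le K(S)\text{ for all }S\subseteq\mathcal C\}$. Fix an optimal schedule, and let $\mathrm{OPT}(I)$ be the cost of its actions in the interval $I$.

LEMMA 4.1: For every $y\in P$ and every interval $I$, we have $y\cdot U(I)\le\mathrm{OPT}(I)+K(\mathcal C)$.

PROOF: If component $i$ is maintained $m_i$ times in $I$, then $U_i(I)\le m_i+1$. Since $y\in P$, we have $\sum_i y_im_i\le\mathrm{OPT}(I)$ and $\sum_iy_i\le K(\mathcal C)$. □

#### 4.1.2. Nested Schedules

For $s\in\mathbb R^n_+$, let $\hat K(s)=\max_{y\in P}y\cdot s$. Number the components so that $s_1\ge\dots\ge s_n$, and let $K^i=K(\{i\}\mid\{1,\dots,i-1\})$ be the *residual cost* of $i$. Edmonds' greedy theorem [6] states that

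$$\hat K(s)=\sum_{i}K^is_i. \tag{1}$$

Suppose that each component $i$ is maintained at the positive multiples of a period $p_i$ on some time scale, and that each $p_{i+1}$ is an integer multiple of $p_i$. Every action then maintains a set of the form $\{1,\dots,i\}$, at cost $K^1+\dots+K^i$. The total cost up to the point $\theta$ of that scale is therefore at most $\theta\sum_iK^i/p_i$.

### 4.2. Moving to a Single Time Scale

DEFINITION 4.2 (Index): An *index* is a pair $(y,s)\in P\times\mathbb R^n_+$, and its *price* is $\hat K(s)$. It *covers* a mission $u$ if $u_i\le s_i\,(y\cdot u)$ for all $i$. The *spread* $\kappa$ of a usage sequence is the infimum price of an index that covers all of its missions.

We regard $y\cdot U$ as the reading of a clock. By Lemma 4.1, the optimal schedule pays about one unit of cost, or more, per unit of this clock. During covered missions, component $i$ uses at most $s_i$ per clock unit. Covering a nonzero mission forces $y\cdot s\ge1$, so $\kappa\ge1$.

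Below, $z$ denotes the strictly positive vector with $z_i=K(\{i\})/n$. It lies in $P$ because $K$ is nondecreasing.

THEOREM 4.3: A sequence of type $(d,\rho)$ has spread at most $\rho d$. In particular, $\kappa\le n$ always holds.

PROOF: Let $v_1,\dots,v_T$ be as in Definition 2.1. For a strictly positive vector $y$, put

$$s_i(y)=\max_t\frac{v_{t,i}}{y\cdot v_t},$$

and let $t(i)$ attain this maximum. Consider the $n\times n$ matrix whose $(j,i)$ entry is $y_jv_{t(i),j}/(y\cdot v_{t(i)})$. It is column-stochastic, so its eigenvalues have modulus at most 1. It has rank at most $d$, so at most $d$ eigenvalues are nonzero, counted with multiplicity. Its trace is $y\cdot s(y)$, and hence

$$y\cdot s(y)\le d. \tag{2}$$

Fix $\eta\in(0,1)$. The set $P_\eta=(1-\eta)P+\eta z\subseteq P$ is compact and convex, and its points are strictly positive. Since $s(\cdot)$ is continuous there, the correspondence

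$$y\mapsto\operatorname*{argmax}_{y'\in P_\eta}\ y'\cdot s(y)$$

has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $y$, for which

$$(1-\eta)\hat K(s(y))\le\max_{y'\in P_\eta}y'\cdot s(y)=y\cdot s(y)\le d.$$

Finally, $u_t\le v_t\le(y\cdot v_t)\,s(y)\le(y\cdot u_t)\,\rho s(y)$. Thus $(y,\rho s(y))$ covers every mission and has price at most $\rho d/(1-\eta)$. Let $\eta$ tend to zero. □

LEMMA 4.4: For $\eta\in(0,1/2]$, there is a deterministic online procedure that splits the missions into at most $\mathrm{poly}(n,1/\eta)$ consecutive *epochs*. At the start of each epoch it announces an index of price at most $(1+\eta)^4\kappa$ that covers all missions of that epoch. For rational data, its work per mission is polynomial in $1/\eta$ and the size of the data seen so far.

PROOF: The procedure keeps a guess $g$, initially 1. Let $Q$ be the set of indices of price at most $g$ that cover the missions seen so far. This set only shrinks as missions arrive. It is convex, because $\{(a,b)\in\mathbb R^2_+:ab\ge c\}$ is convex for each $c\ge0$. We can separate over $Q$ in polynomial time, using submodular minimization for $P$, Eq. (1) for the price, and a tangent for a violated covering constraint. In the coordinates $y_i/K(\{i\})$ and $s_iK(\{i\})/g$, the set $Q$ lies in the unit cube of $\mathbb R^{2n}$.

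Run the central-cut ellipsoid method until its center lies in $Q$, and announce that center. When a mission arrives that the center does not cover, resume the method and begin a new epoch. The method reduces the volume of its ellipsoid below $(\eta/2n)^{2n}$ within $\mathrm{poly}(n,\log(1/\eta))$ cuts, in polynomial time [8]. If this happens, multiply $g$ by $1+\eta$ and restart.

We claim that no guess $g\ge(1+\eta)^3\kappa$ is abandoned. Let $(y^*,s^*)$ cover the whole sequence at a price of at most $(1+\eta)\kappa$. Consider the pairs

$$y=\frac{y^*+\eta z'}{1+\eta},\qquad s=(1+\eta)s^*+w,$$

where $0\le z'\le z$ and $0\le w_i\le\eta g/((1+\eta)nK(\{i\}))$. Each pair is an index that covers the whole sequence. Its price is at most

$$(1+\eta)^2\kappa+\frac{\eta g}{1+\eta}\le g.$$

In the scaled coordinates these pairs form a cube of side $\eta/((1+\eta)n)>\eta/2n$, which proves the claim.

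Hence $g\le(1+\eta)^4\kappa$ throughout. Since $\kappa\le n$, there are $O(\eta^{-1}\log2n)$ guesses. Each epoch after the first requires a cut. □

Both of our algorithms maintain all components at the start of every epoch and reset the clock to zero. Suppose that an algorithm then spends at most $\alpha(\mathrm{OPT}(I)+K(\mathcal C))$ in each epoch $I$. Its total cost is at most

$$\alpha\cdot\mathrm{OPT}+(\alpha+1)\cdot\mathrm{poly}(n,1/\eta)\cdot K(\mathcal C). \tag{3}$$

It therefore suffices to analyze one epoch $I$ with a fixed index $(y,s)$. We write $\theta=y\cdot U(I)$, and we disregard components with $s_i=0$, which are unused in this epoch. An action at clock value $\tau$ takes place when the clock first reaches $\tau$.

## 5. THE INDEXED POWER-OF-TWO ALGORITHM

### 5.1. Algorithm and Analysis

For a shift $\delta\in[1,2)$, let $p_i$ be the largest number of the form $\delta2^m$, $m\in\mathbb Z$, that does not exceed $1/s_i$. The algorithm chooses the shift that minimizes $\sum_iK^i/p_i$, and maintains component $i$ at the positive multiples of $p_i$ on the clock. As in [13], it suffices to examine the shifts for which $p_i=1/s_i$ for some $i$.

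LEMMA 5.1: This schedule is 1-feasible, and its cost in the epoch is at most $(\hat K(s)/\ln2)\cdot(\mathrm{OPT}(I)+K(\mathcal C))$.

PROOF: Between successive actions on component $i$, its usage is at most $s_ip_i\le1$. For the cost, we repeat the averaging argument of [13]. If $\log\delta$ is uniform on $[0,1)$, then so is $\log(1/(s_ip_i))$. Hence

$$\mathbb E[1/p_i]=s_i\int_0^12^x\,dx=\frac{s_i}{\ln2}.$$

By (1), the best shift has $\sum_iK^i/p_i\le\hat K(s)/\ln2$. The schedule is nested, so its cost is at most $\theta\hat K(s)/\ln2$. Now apply Lemma 4.1. □

Together with Theorem 4.3, Lemma 4.4, and (3), this gives the ratio $(1+\eta)^4\rho d/\ln2$ for every $\eta\in(0,1/2]$. The upper bound of Theorem 2.2 follows.

### 5.2. Matching Worst-Case Performance

The next construction uses two counters to bring many components close to their limits. It then pushes a few of them over, one at a time and unpredictably.

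LEMMA 5.2: $\mathrm{CR}(d,1,1)\ge\lfloor d/2\rfloor$, even for dependency trees of depth two.

PROOF: Let $D=\lfloor d/2\rfloor\ge1$, let $M$ be a large integer, and put $N=M^2$.

*The gadget.* For a word $x=x_1\cdots x_h$ over $\{1,\dots,N\}$ with $0\le h\le M$, let $q(x)\in\mathbb R^2$ be the unit vector at angle $\pi/4+\sum_{g\le h}x_g\sigma_g$, and let $p(x)=(1-\gamma_h)q(x)$. Here $\gamma_0=1/4$. The positive numbers $\sigma_1,\gamma_1,\sigma_2,\gamma_2,\dots$ are chosen in this order, small enough that:

1. $\sigma_1\le1/(8N)$ and $\sigma_{h+1}\le\sigma_h/(4N)$.
2. $\gamma_h\le1/8$ and $\cos(\sigma_h/2)\le1-2\gamma_h$ for $h\ge1$.
3. $p(x_1\cdots x_h)\ge p(x_1\cdots x_{h-1})$ in both coordinates.

All angles lie within $1/4$ of $\pi/4$, so every $q(x)$ is strictly positive. Condition 3 can then be met because $\gamma_{h-1}>0$.

A gadget has two counters and one component for each nonempty word. When the counters advance by $\zeta\in\mathbb R^2_+$, a component $x$ of length $h$ uses $q(x)\cdot\zeta/(1-2\gamma_h)$. A *visit* to the gadget draws a uniformly random word $w$ of length $M$ and consists of missions $0,\dots,M$. After mission $h$, the total advance of the counters in this visit is $p(w_1\cdots w_h)$.

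We record three facts about a visit.

- The prefix of $w$ of length $h\ge1$ uses $(1-\gamma_h)/(1-2\gamma_h)>1$ during missions $0,\dots,h$.
- A word $x$ that is not a prefix of $w$ uses at most 1. Indeed, if $x$ has length $h$, Condition 1 makes the angle between $q(x)$ and $q(w)$ at least $\sigma_h/2$, and Condition 2 applies.
- Every component uses at most 1 in mission 0, and at most 1 in the remaining missions together. This holds because $\|p(\emptyset)\|=3/4$ and $\|p(w)-p(\emptyset)\|\le1/2$.

*The system.* Take $D$ gadgets with separate counters, so that usage has rank at most $2D$. Let $\varphi(S)$ be the fraction of the $N$ letters that occur as the last letter of a component in $S$. Put $K(S)=1/M+\varphi(S)$ for $S\ne\emptyset$. This is a tree with a root of cost $1/M$ and one module of cost $1/N$ per letter. A *round* consists of one visit to each gadget, with independent words.

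*Offline cost.* Maintain the $M$ nonempty prefixes of $w$ after mission 0 of each visit, and maintain everything at the end of each round. By the last two facts, this is feasible. Its cost per round is at most $1+(2D+1)/M$.

*Online cost.* An action *saves* the prefix of length $h$ if it maintains that component during missions $0,\dots,h$ of the visit. By the first fact, all $M$ prefixes must be saved.

Consider an action $S\neq\emptyset$ during mission $h$. It saves no prefix shorter than $h$. The last letter of each longer prefix is still uniformly distributed, so that prefix belongs to $S$ with conditional probability at most $\varphi(S)$. The conditional expected number of prefixes saved is thus at most

$$1+M\varphi(S)=M\cdot K(S).$$

Summing over actions shows that each visit has expected cost at least 1. A round therefore costs at least $D$ in expectation.

Repeating rounds makes the additive constant negligible, and letting $M$ grow gives the ratio $D$. □

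This completes the proof of Theorem 2.2.

## 6. THE CASCADE ALGORITHM

### 6.1. Some Intuition

The previous algorithm treats every component as though it always wore at its peak rate. Longer limits let the planner wait for evidence. Once a component has used more than 1, the optimal schedule must have maintained it, and the planner can charge its own action to that one.

To keep these charges small, we use $k$ tiers of inspections, each $B$ times as frequent as the one before. Each tier consumes one unit of life and makes unconditional maintenance $B$ times rarer.

### 6.2. Algorithm and Analysis

#### 6.2.1. The Algorithm

The parameters are an integer $k\ge1$, a number $\varepsilon\in(0,1]$, and $B=2^b$ for an integer $b\ge1$. For $m\in\mathbb Z$, let

$$\mathcal C_m=\{i:2^m\le\varepsilon/s_i<2^{m+1}\},\qquad\mathcal C_{\le m}=\bigcup_{m'\le m}\mathcal C_{m'}.$$

The *checkpoints* of class $\mathcal C_m$ are the multiples of $2^m$ on the clock. The *tier* of a checkpoint $\tau$ for this class is the least $j\in\{0,\dots,k\}$ such that $\tau$ is a multiple of $2^mB^{k-j}$. The *wear* of a component is its usage since it was last maintained. There are two rules:

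- At a checkpoint of tier 0, maintain the whole class.
- At a checkpoint of tier $j\ge1$, maintain the members of the class whose wear exceeds $j$.

All components selected at the same clock value form one action. The action at clock value 0 is the one that opens the epoch, and is already counted in (3).

#### 6.2.2. Analysis

THEOREM 6.1: The cascade schedule is $(k+\varepsilon)$-feasible, and its cost in the epoch is at most

$$\left(\frac{2\hat K(s)}{\varepsilon B^k}+k^2B\log B\right)\bigl(\mathrm{OPT}(I)+K(\mathcal C)\bigr).$$

PROOF: Immediately after a checkpoint of tier $j$, each member of the class has wear at most $j$. Between checkpoints, a component $i\in\mathcal C_m$ uses at most $s_i2^m\le\varepsilon$. This proves feasibility.

Let $O(\tau)$ be the union of the classes for which $\tau$ has tier 0. For $j\ge1$, let $F_{m,j}(\tau)$ be the set of members of $\mathcal C_m$ maintained at $\tau$ if $\tau$ has tier $j$ for this class, and the empty set otherwise.

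If $F_{m,j}(\tau)\ne\emptyset$, then $\tau$ is a multiple of $2^mB^{k-j}=2^{m-jb}B^k$, and so $\mathcal C_{\le m-jb}\subseteq O(\tau)$. The action at $\tau$ therefore costs at most

$$K(O(\tau))+\sum_{j=1}^k\sum_mK\bigl(F_{m,j}(\tau)\mid\mathcal C_{\le m-jb}\bigr). \tag{4}$$

The sets $O(\tau)$ form a nested schedule in which $i\in\mathcal C_m$ has period $2^mB^k>\varepsilon B^k/(2s_i)$. Over all $\tau>0$, their total cost is at most $2\theta\hat K(s)/(\varepsilon B^k)$. Lemma 4.1 then gives the first term of the bound.

Next fix $m$ and $j\ge1$. Let $\tau$ be a checkpoint of tier $j$ for $\mathcal C_m$, and let $\tau^-$ be the last earlier checkpoint of tier less than $j$. A component of $F_{m,j}(\tau)$ had wear at most $j-1$ after $\tau^-$, and has wear greater than $j$ at $\tau$. It has thus used more than 1 in between, so the optimal schedule maintains it in between. By subadditivity,

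$$K\bigl(F_{m,j}(\tau)\mid\mathcal C_{\le m-jb}\bigr)\le\sum_SK\bigl(S\cap\mathcal C_m\mid\mathcal C_{\le m-jb}\bigr),$$

where $S$ ranges over the optimal actions between the times of $\tau^-$ and $\tau$.

At most $B-1$ checkpoints of tier $j$ share the same $\tau^-$. Hence each optimal action is charged fewer than $B$ times for each pair $(m,j)$. Moreover, submodularity and telescoping give

$$\sum_mK\bigl(S\cap\mathcal C_m\mid\mathcal C_{\le m-jb}\bigr)\le\sum_m\bigl(K(S\cap\mathcal C_{\le m})-K(S\cap\mathcal C_{\le m-jb})\bigr)\le jb\cdot K(S).$$

The double sums in (4) therefore total at most $Bb\sum_{j=1}^kj\cdot\mathrm{OPT}(I)\le k^2B\log B\cdot\mathrm{OPT}(I)$. □

#### 6.2.3. Choosing the Parameters

Put $x=(\hat K(s)/\varepsilon)^{1/(k+1)}\ge1$, and let $B$ be the power of two in $(x,2x]$. The factor in Theorem 6.1 is then at most $4k^2x\log2x$.

Given $\lambda=k+\varepsilon$, write $\Phi=\Phi(\hat K(s),\lambda)$. If the second term attains the minimum defining $\Phi$, use the cascade with parameters $(k,\varepsilon)$. Otherwise, use the cascade with parameters $(k-1,1)$ when $k\ge2$, and the algorithm of Section 5 when $k=1$.

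In every case the schedule is $\lambda$-feasible and the factor is at most $4k^2\Phi\log2\Phi$. Theorem 4.3 and Lemma 4.4, with $\eta=1/2$, give $\hat K(s)=O(r)$. By (3), the upper bound of Theorem 2.3 follows.

### 6.3. Additional Remarks

#### 6.3.1. Uninterrupted Missions

Suppose that $u_{t,i}\le1$ always, and that maintenance is allowed only between missions. Replace each action inside a mission by two copies, one at each end of that mission. A maintenance-free interval of the new schedule either lies in one mission or lies in a maintenance-free interval of the old schedule. All upper bounds thus hold with an extra factor of 2. The lower bounds are unchanged, since their offline schedules act only between missions.

#### 6.3.2. Integer Cycle Counts

Suppose further that cycle limits are integers of size at most $F$, and that each mission consumes whole cycles. The margin $\varepsilon=1/(2F)$ is then less than one cycle, so the converted cascade schedule respects the original limits. This gives the ratio $O(\sqrt{rF}\log2r)$ with no extra life.

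#### 6.3.3. Several Limits per Component

A component may have limits on several counters, with maintenance due when the first is reached. We represent it by one copy per limit, and charge a set of copies the cost of the underlying components. This preserves submodularity and the value of OPT, so our algorithms apply.

## 7. A LOWER BOUND FOR ALL POLICIES

We now prove the lower bound of Theorem 2.3. The endangered components will be identified one coordinate at a time. Acting early is expensive because many candidates remain, while acting late requires many actions.

### 7.1. Construction of the Instances

Assume for now that $\rho$ is an integer and that $\lambda=k+\varepsilon$ with $0\le\varepsilon\le1/4$. Let $B=2^L\ge4(k+1)$ be a power of two, and let $H=kL$. Define

$$\mu_h=2^{-1-(h\bmod L)}\quad(0\le h<H),\qquad\mu_H=\varepsilon+\frac{k+1}{B}\le\frac12.$$

Then $\sum_h\mu_h=\lambda+1/B$. On the other hand, consider any $L$ or fewer consecutive indices in $\{0,\dots,\ell\}$, where $\ell\le H$. Summing over these indices,

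$$\sum\mu_h\le1-2^{-\ell-1}. \tag{5}$$

Indeed, the sum is at most $\mu_0+\dots+\mu_\ell$ if $\ell<L$, and at most $1-2^{-L}$ otherwise.

Put $Z=\sum_{h=0}^HB2^h\mu_h$. Direct summation gives

$$B\le Z\le(L+k+1)B^k+\varepsilon B^{k+1}. \tag{6}$$

Let $D=\lceil d/(H+1)\rceil$. There are $N=D\rho$ *labels*, divided into $D$ *bundles* of size $\rho$. We assume that

$$N\ge8HLZ. \tag{7}$$

**Components and costs.** The components are all sequences $x=(x_0,\dots,x_H)$ of labels. For $0\le\ell\le H$, let $\varphi_\ell(S)$ be the fraction of the $N^{H-\ell}$ possible suffixes $(x_{\ell+1},\dots,x_H)$ that occur in $S$. In particular, $\varphi_H(S)=1$ for $S\ne\emptyset$. Set

$$K(S)=\sum_{\ell=0}^H2^{-\ell}\varphi_\ell(S).$$

This is a dependency tree whose modules are the suffixes, and $K(\mathcal C)\le2$.

**Missions.** The order of missions is given by a separate forest of $B$ complete binary trees, with levels $0,\dots,H$. A *round* traverses this forest in preorder, with one mission per node. The mission at a node of level $h$ draws a label $\xi$. Component $x$ then uses

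- $\mu_h$ if $x_h=\xi$;
- $\mu_h/\rho$ if $x_h$ is another label in the bundle of $\xi$;
- nothing otherwise.

This usage is within a factor $\rho$ of $\mu_h$ times the indicator that $x_h$ lies in that bundle. For each $h$, the $D$ such indicators sum to the all-ones vector. Together they span a space of dimension at most $1+(H+1)(D-1)\le d$, so the sequence has type $(d,\rho)$.

**Labels.** Let $c=4HL$. When a mission draws its label, consider the earlier missions of the same level in the same round. A label is *blocked* in either of two cases:

- One of the $B$ most recent of these missions drew it.
- For some $1\le j<L$, more than $c2^j/D$ of the $2^j$ most recent ones drew a label from its bundle.

The mission draws uniformly among the unblocked labels. Rounds are independent.

For each $j$, at most $D/c$ bundles are blocked. By (6) and (7), the fraction of blocked labels is at most $B/N+L/c\le1/(2H)$. Since $(1-1/(2H))^H\ge1/2$, we obtain the following property.

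> (∗) Given the past, any $m\le H$ specified future missions draw $m$ specified labels with probability at most $2N^{-m}$.

### 7.2. Analysis

LEMMA 7.1: Every $\lambda$-feasible online policy has expected cost at least $B/2$ per round.

PROOF: For a leaf $w$ of the forest, let $x(w)$ be the sequence of labels drawn along the path from its root to $w$. From the start of the root's mission to the end of $w$'s mission, component $x(w)$ uses at least $\sum_h\mu_h>\lambda$. Some action in that interval must maintain it, and we say that such an action *saves* $w$.

Consider an action $S$ during the mission of a node $v$. It can save only leaves of $v$'s tree that do not precede $v$. Let $w$ be such a leaf, and let $h$ be the level of the deepest common ancestor of $v$ and $w$. The last $H-h$ labels of $x(w)$ have not yet been drawn. By (∗), the conditional probability that $x(w)\in S$ is at most $2\varphi_h(S)$.

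At most $2^{H-h}$ leaves correspond to each $h$. The conditional expected number of leaves saved by $S$ is therefore at most

$$\sum_h2^{H-h}\cdot2\varphi_h(S)=2^{H+1}K(S).$$

All $B2^H$ leaves must be saved, and the claim follows by summing over actions. □

LEMMA 7.2: For every outcome of the labels, there is a 1-feasible schedule of cost at most $20H$ per round.

PROOF: For $0\le a<H+L$ we define $2^a$ time intervals in a round, called *$a$-blocks*. For $a<L$, they partition the round into groups of $B/2^a$ consecutive trees. For $a\ge L$, an $a$-block consists of the missions of the proper descendants of a node of level $a-L$.

In both cases, an $a$-block contains $B2^{h-a}$ consecutive missions of each level $h>a-L$, and none of the other levels. It splits, at no more than three *cut points*, into $(a+1)$-blocks and single missions.

For a block $J$, let $X(J)=\{x:U_x(J)>1\}$. The schedule maintains $X(J)$ at the cut points of $J$, for every block $J$, and maintains everything at the end of the round.

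To see that it is feasible, fix a component $x$. Starting from the whole round, repeatedly split every block in which $x$ uses more than 1. The component is maintained at all resulting cut points. Each final piece is a block where it uses at most 1, or a single mission, where it uses at most $1/2$.

We claim that every $a$-block $J$ satisfies

$$K(X(J))\le3\cdot2^{-a}. \tag{8}$$

The terms of $K$ with $\ell\ge a$ contribute at most $2\cdot2^{-a}$. Now fix $\ell<a$ with $\ell\le H$. We bound the usage in $J$ from levels up to $\ell$ and from levels above $\ell$ separately.

*Levels $h\le\ell$.* If such a level occurs in $J$, it has $2^j=B2^{h-a}$ missions there, where $1\le j<L$. By the blocking rule, their labels are distinct. Applying that rule to the last of them that draws from a given bundle, at most $1+c2^j/D$ of them draw from this bundle. Any component therefore uses at most $\mu_h(1+c2^j/N)$ in these missions.

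The levels concerned satisfy $a-L<h\le\ell$, so there are fewer than $L$ of them. By (5) and (7), they contribute at most

$$1-2^{-\ell-1}+\frac{c2^{-a}Z}{N}\le1-2^{-\ell-1}+2^{-a-1}\le1-2^{-\ell-2}.$$

*Levels $h>\ell$.* It follows that a member of $X(J)$ uses more than $2^{-\ell-2}$ at these levels. This usage depends only on the suffix $(x_{\ell+1},\dots,x_H)$.

For a uniformly random suffix, a mission of level $h$ contributes at most $2\mu_h/N$ on average. The average total is thus at most $2^{1-a}Z/N$. Markov's inequality and (7) give

$$2^{-\ell}\varphi_\ell(X(J))\le\frac{8Z}{N}\,2^{-a}\le\frac{2^{-a}}{HL}.$$

There are at most $H+1\le HL$ values of $\ell$, which proves (8).

For each $a$, the actions of all $a$-blocks cost at most $2^a\cdot3\cdot3\cdot2^{-a}=9$. The round costs at most $2+9(H+L)\le20H$. □

Repeating rounds makes the additive constant negligible. Whenever (7) holds, the two lemmas therefore yield

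$$\mathrm{CR}(d,\rho,\lambda)\ge\frac{B}{40kL}. \tag{9}$$

### 7.3. Choosing the Parameters

Write $\Phi=\Phi(r,\lambda)$, and first suppose that $\varepsilon\le1/4$. Let $\Gamma=128k^3\log^4(2r)$, and let $B$ be the largest integer power of two not exceeding $\Phi/\Gamma$.

If $B\ge4(k+1)$, apply the construction with $\lfloor\rho\rfloor$ in place of $\rho$. Then $L\le\log r$ and $N\ge r/(4H)$. By the definition of $\Phi$, both $B^k$ and $\varepsilon B^{k+1}$ are at most $r/\Gamma$. Hence (6) gives $Z\le4kLr/\Gamma$, and

$$8HLZ\le\frac{128k^3L^4}{\Gamma}\cdot\frac{r}{4H}\le N.$$

So (7) holds, and (9) gives a ratio of at least $\Phi/(80\,\Gamma k\log r)$.

If $B<4(k+1)$, then $\Phi<8(k+1)\Gamma$. A single component with constant usage shows that the ratio is at least $1/\lambda\ge\Phi/(8(k+1)^2\Gamma)$. In both cases the ratio is $\Omega(\Phi/(k\log2r)^5)$.

Finally, suppose that $\varepsilon>1/4$. Every $\lambda$-feasible policy is $(k+1)$-feasible, and $\Phi(r,\lambda)\le2\Phi(r,k+1)$. The bound already proved for $k+1$ therefore applies. This completes the proof of Theorem 2.3. □

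## 8. CONCLUDING REMARKS

The guarantee of Levi et al. is the rank-one case of a bound that grows linearly with the rank of usage, and this growth is unavoidable. Extra component life lowers the exponent in discrete steps.

### 8.1. Guarantees for a Given System

Our algorithms use rank only through the spread $\kappa$, so all upper bounds hold with $\kappa$ in place of $r$. For a given cost function and list of missions, $\kappa$ is the value of a convex program, and it can be much smaller than the rank. It thus provides a guarantee that can be evaluated before a system is fielded.

### 8.2. Remaining Gaps

We have not determined the exact constant in Theorem 2.2, or the exact logarithmic factors in Theorem 2.3. In addition, the systems in our lower bounds are large: for fixed $k$, those of Section 7 have quasi-polynomially many components in $r$, and those of Section 5.2 have at least exponentially many in $d$. The best ratio as a joint function of $n$, $r$, and $\lambda$ remains open.
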